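# Compression Progress on an Unsealed Audit is Not Goodhart-Resistant, Even When Every Bit is Charged

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression progress was first proposed without a holdout: an agent is paid for shortening a lossless description of data it has already seen, and its model counts toward the length. Mittal and Gupta showed that progress on a *sealed* audit is credible. We ask whether the description-length charge can replace the seal, and prove that for efficient learners it cannot. Assuming indistinguishability obfuscation and one-way functions, for every $0<\alpha<1$ there is an i.i.d. source with $R$-bit labels on which

$$
\text{archive bits per example}=O(R^{\alpha}),\qquad \text{held-out log-loss}\ \ge\ R-O(R^{\alpha}).
$$

The archive is self-contained, and it is written and read in polynomial time. The loss bound holds for every efficient learner, even one that chooses its training inputs and outputs an energy-based model whose normalization is supplied free.

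We also determine, unconditionally, how much of the reward can be converted into prediction. If a compressor saves $s$ bits per example, then $T\le 2^R$ black-box calls yield $(s/R)\log T$ bits of held-out improvement in the worst case, up to lower-order terms. The upper and lower bounds match. A weaker separation holds for RSA roots, without obfuscation.

## 1 Introduction

Schmidhuber's compression-progress principle pays an agent for shortening the description of its own experience [1, 2]. In its description-length form it uses no holdout. The agent sees all the data and is charged for the size of its model. Mittal and Gupta [3] study a different rule, signed progress on a sealed audit. They bound its excess over true improvement by twice the uniform deviation of the model class, and they show that an exposed panel can be memorized.

That counterexample leaves the original proposal standing, because a memorized label costs as many bits in the model as it saves in the data. There is even an argument that the seal is unnecessary. If the labels of $n$ independent examples are archived in $L$ bits, then $2^{-L}$ is a sub-probability. The chain rule splits it into $n$ predictors whose average held-out log-loss is at most $\mathbb E L/n$. These predictors, however, are exponentially large sums. What matters for an actual agent is whether an *efficient* compressor leads to any *efficient* predictor.

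We show that it need not. In our source, a public decoder recovers a whole block of labels from their XOR. Such a decoder would ordinarily serve as a test for the correct label, and a test is already an excellent energy-based model. We prevent this by making the decoder accept exponentially many *decoy* labels. Decoys never occur in the data, and a single decoy cannot be told from the true label. Every efficient model must therefore share its probability among them.

**Contributions.** First, we prove that unsealed compression can report $R-o(R)$ bits of progress per example when only $o(R)$ bits can be learned. Under exponential hardness, the learnable part can be held below any $\omega(\log R)$ bound, which is optimal. Second, we show that the false-positive budget for coding $n$ examples together is $(1-1/n)R-o(R)$. Third, we prove matching bounds on the work needed to turn a compressor into a predictor. Fourth, we give a separation from the $\Phi$-hiding assumption in which the entire archive is one product modulo an RSA integer.

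## 2 Related work

**Compression and prediction.** The two are often treated as interchangeable [4]. The closest separation we know is by Mazor, Morgan and Pass [5]. They convert monotone compressors into next-bit predictors and, from one-way functions, separate general compressors from autoregressive models; see also [6]. There the compressor acts on a single sample, so its code length is itself a good non-autoregressive model. Our separation concerns independent examples and excludes every efficiently learned scoring rule.

**Description length and generalization.** Occam's razor derives learning from hypotheses much shorter than the sample size [7]. Grünwald and Langford [8] show that two-part MDL can select a poor classifier. Their result concerns the selected model. Ours also rules out ensembling, distillation and any other efficient use of the compressor.

**Computational entropy.** For labels of logarithmic length, Vadhan and Zheng [9] characterize pseudoentropy by hardness of log-loss prediction, and Hu and Vadhan [10] extend this to other entropies. Together with a hybrid argument, this converts compression into prediction for short labels. We claim no novelty in that case. Wee [11] gives an oracle separation in the opposite direction, with low pseudoentropy but no compression. Failures of leakage resilience under parallel repetition [12, 13] are an earlier instance of secrets that are cheaper to convey jointly than separately.

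**Proof techniques.** We use the punctured programs of Sahai and Waters [14]. The decoy test adapts the splittable signatures of Koppula, Lewko and Waters [15]. Lemma 3 is an isolation argument of the kind used by Ilango and Lombardi [16]. RSA decoding uses Shamir's root trick [17]. Our converse optimizes the contrastive objective of [18], read as a normalized model as in [19].

## 3 Setup: compression progress without a seal

Logarithms are base two. A source $\mathsf Q$ is a distribution on pairs $(x,y)$, with $x$ in a finite set and $y\in\{0,1\}^R$. A panel $A_n$ consists of $n$ independent draws. *Efficient* means polynomial in $R$, and *negligible* means $R^{-\omega(1)}$. We write $\approx$ for indistinguishability by polynomial-size circuits.

**Definition 1 (Unsealed progress).** A compressor is a deterministic encoder and decoder. The encoder maps every list of $n$ examples to an archive of $L\le nR+1$ bits. The decoder recovers the labels from the archive and the inputs. For fixed inputs, the archives are prefix-free. The compressor's unsealed progress is

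$$
s=R-\frac{\mathbb E\,L(A_n)}{n}.
$$

Inputs and public information are free in this definition. Corollary 1 charges for both.

**Definition 2 (Models and sealed gain).** A model of range $M$ is an algorithm with coins $\omega$ that computes a score $f(x,y;\omega)\in[-M,M]$. Its normalizer, audit loss and gain are

$$
Z_f(x)=\sum_y\mathbb E_\omega 2^{f(x,y;\omega)},\qquad
\mathcal E(f)=\mathbb E_{(x,y)\sim\mathsf Q,\ \omega}\big[\log Z_f(x)-f(x,y;\omega)\big],
$$

$$
\operatorname{Gain}(f)=R-\mathcal E(f).
$$

The model is *normalized* if $Z_f\equiv1$.

For $f=\log p(y\mid x)$, the audit loss is ordinary log-loss. The definition also covers energy-based models, since nobody is required to compute $Z_f$. Single-example prefix codes and variational likelihood bounds give scores with $Z_f\le1$, so their reported losses are at least $\mathcal E(f)$.

**Definition 3 (Learners and excess reward).** An efficient learner runs in polynomial time, sees all public information, draws examples, and may request the label of any input. It outputs a model of polynomial size and range. The audit example is drawn afterwards. The excess reward of a compressor relative to this learner is $s-\mathbb E\operatorname{Gain}(f)$.

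The false-positive budget of [3] compares reward with the agent's own final model. We let any efficient learner justify the reward, which makes our lower bounds stronger.

## 4 Theorems

### 4.1 Decoy labels: a decoder that is useless as a model

Fix a block size $B$, a tag length $\kappa<R$, a label function $Y$, a function $F$ with $\kappa$-bit values, and a string $\tau\in\{0,1\}^\kappa$. Write a candidate label as $c=(v,\sigma)$, where $|v|=R-\kappa$ and $|\sigma|=\kappa$. Call $c$ a *decoy* for $x$ if

$$
\chi(x,c):=\mathbf 1\{\sigma\oplus F(x,v)=\tau\}=1.
$$

Each input has exactly $2^{R-\kappa}$ decoys.

> **Block decoder $D[Y,\chi]$.** The input is a list of $b\le B$ distinct inputs $x_1,\dots,x_b$ and a word $w\in\{0,1\}^R$.
>
> 1. If $w=\bigoplus_iY(x_i)$, return $(Y(x_1),\dots,Y(x_b))$.
> 2. Otherwise put $c_j=w\oplus\bigoplus_{i\ne j}Y(x_i)$. At the first $j$ with $\chi(x_j,c_j)=1$, return the same list with $c_j$ in place of $Y(x_j)$.
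> 3. If there is no such $j$, or the input is malformed, return $\bot$.

The encoder cuts the distinct inputs of a panel into blocks of size $B$, the last possibly shorter, and XORs the labels within each block. If $D$ recovers the panel from these words, it writes $0$ followed by the words. Otherwise it writes $1$ followed by the raw labels. This satisfies Definition 1. On every panel labelled by $Y$,

$$
L\le 1+R\lceil n/B\rceil. \tag{1}
$$

Step 2 never runs on real data. Its role comes from the next lemma. For the source $(x,Y(x))$, let $\mu(f)$ be the mean score of the true label. Let $\mu'(f)$ be the mean score of a uniform decoy for the same random input.

**Lemma 1 (Decoy bound).** *Every model satisfies* $\operatorname{Gain}(f)\le\kappa+\mu(f)-\mu'(f)$.

*Proof.* Keep only the decoys in the sum defining $Z_f(x)$. With $y'$ a uniform decoy, Jensen's inequality gives

$$
\log Z_f(x)\ge R-\kappa+\log\mathbb E_{y',\omega}2^{f(x,y';\omega)}\ge R-\kappa+\mathbb E_{y',\omega}f(x,y';\omega).
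$$

Average over $x$ and subtract $\mu(f)$. ∎

It remains to show that a learner cannot separate $\mu$ from $\mu'$. Fix an audit input $x^*$. Let $Y^a$ be $Y$ with its value at $x^*$ replaced by $a$, and let $\chi^a$ be the indicator of the single pair $(x^*,a)$.

**Lemma 2 (One decoy).** *On lists without $x^*$, the decoders $D[Y^u,\chi^y]$ and $D[Y^y,0]$ agree and depend on neither $u$ nor $y$. On a list with $x_j=x^*$, put $c=w\oplus\bigoplus_{i\ne j}Y(x_i)$. Each decoder either rejects or returns the list with $c$ in position $j$ and $Y(x_i)$ elsewhere. The first accepts exactly when $c\in\{u,y\}$. The second accepts exactly when $c=y$.*

*Proof.* Without $x^*$, only Step 1 can accept. With $x_j=x^*$, Step 1 accepts when $c$ equals the label assigned to $x^*$. Step 2 can accept only in the first decoder, only at position $j$, and only when $c=y$. ∎

### 4.2 Efficient learners: almost all of the reward can be false

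Call an efficiently computable $\kappa=\kappa(R)\le R/2$ *admissible* if some efficient generator stretches $\kappa$ random bits to $2\kappa$ bits indistinguishable from uniform. This forces $2^{-\kappa}$ to be negligible. One-way functions make $\lceil R^\alpha\rceil$ admissible for every $0<\alpha<1$ [20]. An exponentially secure generator allows any $\kappa=\omega(\log R)$.

**Theorem 1 (Compression without learning).** *Assume one-way functions and indistinguishability obfuscation for polynomial-size circuits. Let $\kappa$ be admissible and let $B$ be a polynomial in $R$. One can efficiently sample a public string $P$ and a secret circuit $Y:\{0,1\}^\kappa\to\{0,1\}^R$ such that the source $(x,Y(x))$, with $x$ uniform, has these properties.*

*(a) Given $P$, a polynomial-time compressor archives every panel from the source in at most $1+R\lceil n/B\rceil$ bits.*

*(b) Every efficient learner given $P$ has $\mathbb E\operatorname{Gain}(f)\le\kappa+\operatorname{negl}(R)$.*

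*(c) If the learner always outputs a normalized model, then $\operatorname{Gain}(f)\le\kappa+1$ except with negligible probability.*

*Expectations and probabilities include the draw of $(P,Y)$.*

The proof uses an obfuscator $i\mathcal O$ and puncturable pseudorandom functions, both recalled in Appendix A.1. It also uses the following lemma, proved in Appendix A.2. Write $I_a$ for the test of equality with $a$.

**Lemma 3 (Hidden point).** *Let $(C,\mathrm{aux})$ be efficiently sampled, where $C$ is a circuit with oracle gates on $\ell$-bit strings and $\kappa\le\ell\le R$. If $a\in\{0,1\}^\ell$ is uniform and independent of $(C,\mathrm{aux})$, then*

$$
(i\mathcal O(C^{I_a}),\mathrm{aux})\approx(i\mathcal O(C^{0}),\mathrm{aux}).
$$

*Proof of Theorem 1.* Let $Y$ and $F$ be puncturable pseudorandom functions with independent keys. Let $\tau$ be uniform, and publish $P=i\mathcal O(D[Y,\chi])$. Part (a) is (1).

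Draw $x^*$ uniformly, and let $k^*$ be the key of $Y$ punctured at $x^*$. Consider three distributions of $(P,x^*,k^*,y)$.

- **True:** $P$ is as above and $y=Y(x^*)$.
- **Decoy:** $P$ is as above and $y=(v^*,\sigma^*)$, where $v^*$ is uniform and $\sigma^*=F(x^*,v^*)\oplus\tau$.
- **Ideal:** $y$ is uniform and $P=i\mathcal O(D[Y^y,0])$.

*True is indistinguishable from Ideal.* The string $\tau$ occurs only in the test $I_\tau$ inside $\chi$. Lemma 3 therefore lets us replace $\chi$ by $0$. Next, compute $Y$ from $k^*$ and the hard-wired value $y=Y(x^*)$. The circuit's function is unchanged, so obfuscation hides this step. Finally, security of the punctured key lets us replace $y$ by a uniform string. The result is Ideal.

*Decoy is indistinguishable from Ideal.* Make five changes.

1. Puncture $F$ at $(x^*,v^*)$. At that point, evaluate $\chi$ by testing $\sigma=\sigma^*$. Elsewhere, use the punctured key and $I_\tau$. The function is unchanged.
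2. Replace $F(x^*,v^*)$ by a uniform string, using security of the punctured key. Now $y=(v^*,\sigma^*)$ is uniform and independent of $\tau$.
3. The string $\tau$ now occurs only in $I_\tau$. Remove this test by Lemma 3. The circuit now computes $D[Y,\chi^y]$.
4. Compute $Y$ from $k^*$ and the hard-wired value $Y(x^*)$. Then replace that value by an independent uniform $u$, using security of the punctured key. The circuit now computes $D[Y^u,\chi^y]$.
5. By Lemma 2, an equivalent circuit uses $u$ only in the test $I_u(c)$. Remove this test by Lemma 3. By Lemma 2 again, the circuit now computes $D[Y^y,0]$.

Hence True $\approx$ Decoy.

Now take an efficient learner of range $M$. Given $(P,x^*,k^*,y)$, run it on $P$ and supply labels using $k^*$. Stop and output $0$ if the label of $x^*$ is needed. In both True and Decoy this has negligible probability, because the learner's real execution is independent of $x^*$. Otherwise output $1$ with probability $(f(x^*,y;\omega)+M)/(2M)$. This is an efficient test and $M$ is polynomial, so

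$$
\big|\mathbb E[\mu(f)-\mu'(f)]\big|\le\operatorname{negl}(R). \tag{2}
$$

Lemma 1 gives (b).

For (c), a normalized model has $\operatorname{Gain}(f)=R+\mu(f)$. Polynomially many further examples estimate this within $1/4$, with negligible failure probability. Modify the learner to keep $f$ if the estimate is at least $\kappa+3/4$, and to output the constant score $0$ otherwise. When $f$ is kept and the estimate is accurate, Lemma 1 gives $\mu-\mu'\ge1/2$. For the constant score, $\mu-\mu'=0$. Applying (2) to the modified learner shows that $f$ is kept with negligible probability. A model with gain above $\kappa+1$ is kept whenever the estimate is accurate, which proves (c). ∎

The compressor receives nothing that the learner lacks. The separation also survives a charge for every bit used. For a program $\theta$ of $|\theta|$ bits, let $\widehat{\mathcal E}_n(\theta)$ be its log-loss on the exposed panel, and define

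$$
\Phi_n(\theta)=\widehat{\mathcal E}_n(\theta)+\frac{|\theta|}{n},\qquad r_t=\Phi_n(\theta_{t-1})-\Phi_n(\theta_t).
$$

This is the signed reward of [3] with the two-part description-length charge added.

**Corollary 1 (Full description-length charge).** *Take $B=R$ in Theorem 1, with $R$ large, and let $n\ge2(|P|+R)$ be polynomial. Starting from the uniform model, an efficient agent earns*

$$
\sum_t r_t\ge R-\kappa-3,
$$

*although no efficient learner has expected gain above $\kappa+\operatorname{negl}(R)$.*

*Proof.* Let $\theta$ contain $P$, the panel inputs and the archive. On a panel input, it predicts an equal mixture of the decoded label and the uniform distribution. On other inputs it predicts uniformly. Then $\widehat{\mathcal E}_n(\theta)\le1$ and

$$
|\theta|\le|P|+n\kappa+(n+R+1)+O(\log n)\le n(\kappa+2).
$$

The uniform model has $\Phi_n\ge R$, and the rewards telescope. ∎

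**Corollary 2 (The budget for $n$ examples).** *For every source and every efficient compressor with polynomial panel size $n$, some efficient learner leaves excess reward at most $(1-1/n)R$. Under the assumptions of Theorem 1, there is a random source with an efficient compressor for which every efficient learner leaves excess at least*

$$
(1-1/n)R-\kappa-1-\operatorname{negl}(R).
$$

*Proof.* Draw $n-1$ examples and set $f(x,y)=-L(z_1,\dots,z_{n-1},(x,y))$. Kraft's inequality gives $Z_f\le1$, so $\mathbb E\operatorname{Gain}(f)\ge R-\mathbb EL$. The better of this learner and the uniform model has expected gain at least

$$
\max\{0,R-\mathbb EL\}\ge\frac{R-\mathbb EL}{n}=s-(1-1/n)R.
$$

For the lower bound, take $B=n$ in Theorem 1. ∎

### 4.3 Black-box learners: each further bit doubles the work

The next result uses no cryptographic assumption. A *black-box learner of cost $T$* has unlimited computation but accesses the compressor only through calls to its encoder and decoder. The model it outputs may make such calls too. Training and one evaluation of the model together use at most $T$ calls, examples and label requests.

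**Theorem 2 (Black-box limit).** *Let $n,T,M\ge1$ and $\rho\in[0,1]$. There is a random source and compressor, always satisfying $s\ge\rho R-(R+1)/n$, for which every black-box learner of cost $T$ and range $M$ has*

$$
\mathbb E\operatorname{Gain}(f)\le\rho\big(\log(nTM)+5\big).
$$

*Proof.* First let $\rho=1$. Use uniform inputs in $\{0,1\}^R$, uniformly random functions $Y$ and $F$, and the parameters $\tau=0$, $B=n$, $\kappa=\lceil\log(8nTM)\rceil$. If $\kappa\ge R$, omit the decoys; the claim then follows from $\operatorname{Gain}\le R$. Assume $\kappa<R$. Each encoder or decoder call makes at most one query to $D$.

Give a distinguisher a uniform $x^*$, the entire table of $Y$ away from $x^*$, and a label $y$. The label is either $Y(x^*)$ or a uniform decoy $(v^*,F(x^*,v^*))$. In both cases $y$ is uniform and independent of the other information given. We compare each case with an ideal run, in which queries are answered by $D[Y^y,0]$.

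Suppose $y$ is the true label. The ideal queries determine at most $nT$ pairs $(x_j,c_j)$, all independent of $F$. Each is a decoy with probability $2^{-\kappa}$. If none is, the real and ideal runs coincide.

Suppose $y$ is a decoy, and put $u=Y(x^*)$. The ideal queries are independent of $u$ and of $F$ away from $(x^*,v^*)$. Conditional on these queries and on $u$, the predicates $\chi$ and $\chi^y$ differ on any one tested pair with probability at most $2^{-\kappa}$. If they never differ, the real decoder answers these queries as $D[Y^u,\chi^y]$ does. By Lemma 2, those are the ideal answers unless some query has $c=u$. That event has probability at most $T2^{-R}$.

The distinguisher's outputs in the two cases are therefore within total variation $2nT2^{-\kappa}+T2^{-R}$. It can run the learner and evaluate $f(x^*,y)$ unless training needs the label of $x^*$, which has probability at most $T2^{-R}$. Thus

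$$
\mathbb E[\mu(f)-\mu'(f)]\le2M\cdot4nT2^{-\kappa}\le1.
$$

Lemma 1 gives $\mathbb E\operatorname{Gain}(f)\le\kappa+1\le\log(nTM)+5$.

For general $\rho$, add to each input a flag that equals $1$ with probability $\rho$. Flagged examples are as above. Unflagged examples have fresh uniform labels, which the archive stores raw. Then $\mathbb EL\le1+R+(1-\rho)nR$. By Jensen's inequality, no model has positive gain on the unflagged part. The preceding bound applies to the flagged part. ∎

### 4.4 RSA roots: a separation without obfuscation

Fix $0<c<1/4$ and put $\ell=\lfloor cR\rfloor$. Let $e$ be a uniform $\ell$-bit prime. Let $N_0$ be a product of two random $R/2$-bit primes, and let $N_1$ be such a product with its first factor conditioned to equal $1$ modulo $e$. We use the $\Phi$-hiding assumption [21] in the form $(N_0,e)\approx(N_1,e)$.

Publish a modulus $N$ distributed as $N_0$ and a uniform $\gamma\in\mathbb Z_N^*$. An input is a uniform $\ell$-bit prime $e$ not dividing $\varphi(N)$. Its label is $\gamma^{1/e}\bmod N$.

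**Theorem 3 (One-word archive).** *A polynomial-time compressor archives every panel from this source in $R+1$ bits, whatever its size. Under $\Phi$-hiding, any efficient lossless code for a single fresh label, learned in polynomial time from random examples, has expected length at least $\ell-3-\operatorname{negl}(R)$.*

*Proof.* For the distinct inputs $e_i$, store $w=\prod_iy_i\bmod N$, with the same fallback flag as before. Put $\Pi_i=\prod_{j\ne i}e_j$. Then

$$
y_i^{\Pi_i}=w^{\Pi_i}\,\gamma^{-\sum_{j\ne i}\Pi_i/e_j}.
$$

Choose integers $a,b$ with $a\Pi_i+be_i=1$. The decoder recovers $y_i=(y_i^{\Pi_i})^a\gamma^b$.

For the lower bound, take a challenge $(N,e^*)$. Draw training primes $e_1,\dots,e_T$ with product $\Pi$, and draw a uniform $u\in\mathbb Z_N^*$. Set

$$
\gamma=u^{e^*\Pi},\qquad y_i=u^{e^*\Pi/e_i},\qquad y^*=u^\Pi.
$$

If $N=N_0$, this is negligibly far from a training set and a fresh example $(e^*,y^*)$.

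If $N=N_1$, the learner's data depend on $u$ only through $u^{e^*}$. Given that value, $u$ is uniform on a coset of $\{a:a^{e^*}=1\}$. This group has at least $e^*\ge2^{\ell-1}$ elements. Except with negligible probability, $e^*\nmid\Pi$, so raising to the power $\Pi$ is injective on the coset. Hence $y^*$ is uniform on at least $2^{\ell-1}$ values.

It follows that, for each integer $j\ge0$, the probability that $y^*$ is encoded in fewer than $\ell-1-j$ bits and decoded correctly is at most $2^{-j}+\operatorname{negl}(R)$. This event is efficiently testable, so the same bound holds when $N=N_0$. Summing over $0\le j<\ell$ gives the result. ∎

By arithmetic coding, efficiently learned autoregressive models have log-loss at least $\ell-O(1)$ here. The theorem does not extend to all models, because $y^e=\gamma$ is an efficient test for the correct label. The decoys of Theorem 1 remove such tests.

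## 5 Where the separation breaks

**Coding one example at a time restores credibility.** At $n=1$, the budget in Corollary 2 is zero. This includes prequential coding, where each code may depend on all earlier examples. Coding examples in pairs already raises the budget to $R/2-o(R)$.

**Short labels permit extraction.** Theorem 4 below recovers essentially all the progress at a cost proportional to $2^R$. This is affordable when an example is a class label. The separation concerns long examples, such as documents or episodes.

**Easy search defeats the source.** The labels in Theorem 1 are computed by a small circuit. If $\mathrm P=\mathrm{NP}$, a learner could find a consistent circuit and generalize by Occam's razor [7]. Some hardness assumption is therefore needed.

## 6 Algorithmic converse: from compressor to predictor

We now match Theorem 2. The learner repeatedly uses the compressor to distinguish real labels from labels favoured by its current score.

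**Theorem 4 (Recovering a fraction of the progress).** *Let $t,\varepsilon\in(0,1]$. There is a black-box learner of range $2nR$ which, for every source and every compressor with unsealed progress $s$, achieves*

$$
\mathbb E\operatorname{Gain}(f)\ge ts-\varepsilon.
$$

*It uses $\operatorname{poly}(n,R,1/\varepsilon)$ random examples and no label requests. Training and evaluation take $2^{tR}\operatorname{poly}(n,R,1/\varepsilon)$ encoder calls and arithmetic operations.*

*Proof.* Set

$$
K=\lceil5\cdot2^{tR}/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{6n^2R^2},\qquad m=\lceil\eta^{-1}\ln(3R/\varepsilon)\rceil.
$$

Let $S=nR-L$ be the saving on a panel, so that $|S|\le nR$.

Given a function $g(x,y)$, draw $(x,y_1)\sim\mathsf Q$ and uniform labels $y_2,\dots,y_K$. Define

$$
\pi_j=\frac{2^{g(x,y_j)}}{\sum_i2^{g(x,y_i)}},\qquad V(g)=\mathbb E\log(K\pi_1).
$$

Let $\mathsf Q_g$ be the law of $(x,y_J)$, where $J\sim\pi$. Let $f_g$ be the model that puts $y_1=y$, uses $y_2,\dots,y_K$ as its coins, and returns $\log(K\pi_1)$. By symmetry $Z_{f_g}=2^R$, so $\operatorname{Gain}(f_g)=V(g)$.

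> **Extraction protocol.** Start from $g=0$ and repeat the following $m$ times. Draw $I$ uniformly from $\{1,\dots,n\}$. Independently draw $z_i\sim\mathsf Q$ for $i<I$ and $z_i\sim\mathsf Q_g$ for $i>I$. Define $h(x,y)=S(z_1,\dots,z_{I-1},(x,y),z_{I+1},\dots,z_n)$, and replace $g$ by $g'=(1-\eta)g+\eta th$. At the end, output $f_g$.

Throughout, $|g|\le nR$, so $f_g$ has range $2nR$. Evaluating $g$ takes at most $m$ encoder calls. Training therefore uses at most $nm$ examples and $nKm^2$ calls, and evaluation uses at most $Km$ calls.

Fix the current $g$. Write $\Delta(h)=\mathbb E_{\mathsf Q}h-\mathbb E_{\mathsf Q_g}h$ and $d=R-H_{\mathsf Q_g}(y\mid x)$. We need three inequalities.

*The compressor supplies a direction.* By Kraft's inequality, panels drawn from $\mathsf Q_g$ have $\mathbb ES\le nd$. Averaging over $I$ telescopes between such panels and real ones. Hence

$$
\mathbb E\,\Delta(h)\ge s-d. \tag{3}
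$$

*Resampling accounts for a fraction $t$ of $d$.* Put $r_j=2^R\mathsf Q_g(y_j\mid x)$, so that $d=\mathbb E\log r_J$. Jensen's inequality gives

$$
\sum_j\pi_j\log(K\pi_j)\ge t\sum_j\pi_j\log r_j-\log\Big(\frac1K\sum_jr_j^t\Big).
$$

The left side has expectation $V(g)-\Delta(g)$, because $\log(\pi_1/\pi_J)=g(x,y_1)-g(x,y_J)$. On the right, $r_1^t\le2^{tR}$, while $\mathbb Er_j^t\le(\mathbb Er_j)^t=1$ for $j\ge2$. Taking expectations and applying Jensen again,

$$
V(g)-\Delta(g)\ge td-\log(1+2^{tR}/K)\ge td-\varepsilon/3. \tag{4}
$$

*The objective is smooth.* The derivative of $V$ in a direction $a$ is $\Delta(a)$. The second derivative is $-(\ln2)\,\mathbb E\operatorname{Var}_\pi(a)\ge-\|a\|_\infty^2$. Since $\|th-g\|_\infty\le2nR$,

$$
V(g')\ge V(g)+\eta\big(t\Delta(h)-\Delta(g)\big)-2\eta^2n^2R^2. \tag{5}
$$

The last term equals $\eta\varepsilon/3$. When (3) and (4) are substituted into (5), the quantity $d$ cancels:

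$$
\mathbb E[V(g')\mid g]\ge(1-\eta)V(g)+\eta\,(ts-2\varepsilon/3).
$$

We have $V(0)=0$ and $ts\le R$. After $m$ rounds, $\mathbb EV\ge ts-2\varepsilon/3-Re^{-\eta m}\ge ts-\varepsilon$. ∎

Two optimality statements follow. Fix $\rho\in(0,1]$, let $n\to\infty$ be polynomial in $R$, and allow range $2nR$. Suppose $\log R\ll\log T\le R$. By Theorems 2 and 4, the gain that cost $T$ can guarantee from unsealed progress $\rho R-(R+1)/n$ is

$$
(\rho+o(1))\log T.
$$

Also, taking $t=C\log R/R$ for a constant $C$ makes the learner efficient whenever the compressor is, since polynomial precision suffices for its arithmetic. If $s=\Omega(R)$, efficient learners can thus gain any constant multiple of $\log R$. The bound $\kappa=\omega(\log R)$ in Theorem 1 cannot be lowered to $O(\log R)$.

## 7 Discussion

**A noisy TV for compression progress.** Suppose the agent of Corollary 1 absorbs new blocks as they arrive. Its old model codes each new label in $R$ bits. Absorbing the block reduces the combined cost of model and data to $\kappa+O(1)$ bits per example. The two-part reward of [2] therefore stays near its maximum rate over any polynomial horizon, while sealed gain stays at most about $\kappa$. The entropy floor of [3] does not help, since these labels have zero conditional entropy.

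**What the seal provides.** A seal is usually justified as protection against overfitting, and a description-length charge addresses that problem too. The seal also forces the agent to produce something that scores one new example. Theorem 1 shows that this can be much harder than describing many examples together.

## 8 Limitations

Theorem 1 assumes obfuscation, and we do not know whether one-way functions alone suffice. The sources are constructed for the purpose, so the results refute a general guarantee without showing that the gap occurs in natural data. The lower bounds apply to models with bounded, evaluable scores. They do not cover generators whose likelihood an auditor cannot evaluate or bound. Theorem 4 uses more examples than one panel, and we have not optimized its polynomial factors. The paper contains no experiments or mechanized proofs.

## 9 Conclusion

Charging for description length does not make exposed data a substitute for a sealed audit. Even on independent examples, an efficient agent can achieve almost complete lossless compression while efficient prediction stays almost at chance. In the worst case, converting a fraction $t$ of that reward into held-out improvement takes about $2^{tR}$ black-box calls. A reward meant to certify prediction should use a sealed audit or require each example to be coded before the next is seen.

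## Appendix A: Additional theorem details

### A.1 Cryptographic primitives

All security is against non-uniform polynomial-size circuits, with security parameter $R$.

An *indistinguishability obfuscator* $i\mathcal O$ is an efficient randomized map from circuits to circuits computing the same function. If $C_0$ and $C_1$ have equal size and compute the same function, then $i\mathcal O(C_0)\approx i\mathcal O(C_1)$. By non-uniformity, this remains true given auxiliary information sampled with the circuits. A construction from well-studied assumptions is given in [22]. In each hybrid argument, we pad circuits to a common polynomial size before obfuscating them.

A *puncturable pseudorandom function* is an efficient keyed function $F_k$ with the following property. For every point $a$, one can derive a key $k\{a\}$ that evaluates $F_k$ away from $a$ and satisfies $(k\{a\},F_k(a))\approx(k\{a\},U)$, where $U$ is uniform. One-way functions give such families for all polynomially bounded input and output lengths; see [14].

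### A.2 Proof of Lemma 3

We first show that $i\mathcal O(I_a)\approx i\mathcal O(0)$ for uniform $a$. Suppose a test distinguishes them with inverse-polynomial advantage $\delta$ for infinitely many $R$. We use it to break the generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ that makes $\kappa$ admissible.

Given $z$, form the circuit that accepts an $\ell$-bit string when $G$ maps its first $\kappa$ bits to $z$. The isolation procedure of Valiant and Vazirani [23] efficiently restricts a circuit to a random subset of its accepted inputs. If the original set is nonempty, the subset is a singleton with probability $\Omega(1/\ell)$. Run the procedure $R^2$ times to obtain circuits $C_1,\dots,C_{R^2}$.

Let $p_0$ be the probability that the test accepts $i\mathcal O(0)$. Let $p_i$ be the probability that it accepts $i\mathcal O(C_i(\,\cdot\oplus b))$ for a uniform shift $b$. Estimate all these probabilities within $\delta/8$ by sampling. Declare $z$ pseudorandom if some estimate of $p_i$ differs from that of $p_0$ by more than $\delta/2$.

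A uniform $z$ lies outside the image of $G$ with probability at least $1-2^{-\kappa}$. In that case every $C_i$ computes zero, so every $|p_i-p_0|$ is negligible. If $z$ lies in the image, then except with probability $e^{-\Omega(R)}$ some $C_i$ accepts exactly one string. Its random shift computes $I_a$ for a uniform $a$, so $|p_i-p_0|\ge\delta-\operatorname{negl}(R)$. This breaks $G$, a contradiction.

Now substitute obfuscated circuits for the oracle gates of $C$. Jointly with $\mathrm{aux}$,

$$
i\mathcal O(C^{I_a})\approx i\mathcal O(C^{i\mathcal O(I_a)})\approx i\mathcal O(C^{i\mathcal O(0)})\approx i\mathcal O(C^0).
$$

The first and last steps preserve the function computed. The middle step uses the claim just proved and the independence of $a$ from $(C,\mathrm{aux})$. ∎
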